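# Constant-Factor Optimal Delay for Multi-Hop Transportation Systems With Switch-Over Delay and Turning Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Every signal change in a road network wastes $T_S$ slots of service. Distributed policies that keep full throughput despite this switch-over delay are known, but the optimal delay of a multi-hop system was left open. We study the point-queue model with bounded independent arrivals and services, probabilistic routing, and movement flows bounded away from zero. Let $\epsilon_v$ be the reserve capacity of intersection $v$.

For stationary demand, we give a policy whose long-run mean total queue is $O(\sum_v T_S/\epsilon_v)$. It exchanges no messages and knows neither the demand nor the turn ratios. We prove a matching lower bound for every stabilizing policy at each intersection that satisfies a splitting condition, which a separately phased left turn implies. The constants depend only on local parameters, and not on network size, topology, trip length, reserves or $T_S$.

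We also treat unknown, arbitrarily varying arrival rates that respect the reserves, using entry counts and known turn ratios. The same upper bound then holds at all times if counts are shared within a slot and each intersection knows its own reserve. With neighbor messages only and unknown reserves, $T_S$ is replaced by $T_S+\log H$, where $H$ is a mean trip length.

## 1 Introduction

Much of the delay on an urban trip is incurred at traffic signals, and lost time is a basic cause. An intersection at load $1-\epsilon$ can spend at most a fraction $\epsilon$ of its time changing phases. If each change takes $T_S$ slots, its cycles must last on the order of $T_S/\epsilon$ slots. For an isolated intersection, this has been understood since Webster [2].

In a network, long cycles release long platoons. Coordinated signals might pass these platoons without stopping them. Uncoordinated signals might amplify them from hop to hop, and a single bottleneck might lengthen queues far away. It is therefore unclear whether the costs of switch-over cancel, add up, or compound.

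Hsieh, Liu, Jiao, Hou, Zhang and Kumar [1] proposed the Biased Max-Pressure (B-MP) policy to achieve throughput-optimality in multi-hop systems with switch-over delay. They left the tuning of B-MP for optimal delay to future work [1, Remark 3]. We address the underlying question: what is the optimal delay over all policies, and can a distributed policy attain it without knowing the demand? The answer is that, up to a constant, the costs add up.

All results below are for the model of Section 3, with constants that depend only on local parameters.

- **Lower bound.** Every stabilizing policy keeps $\Omega(T_S/\epsilon_v)$ vehicles on average at each *splitting* intersection $v$, even if the policy is centralized and knows the demand (Theorem 1).
- **Matching upper bound.** For stationary demand, a policy in which each intersection reads only its own vehicle counts has long-run total queue $O(\sum_vT_S/\epsilon_v)$. Fixed-time intersections may be present, and each adds only its own term (Theorems 2 and 3).
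- **Time-varying demand.** Given entry counts and turn ratios, the same signal rule handles arbitrary rate changes that respect the reserves. The bound is $O(\sum_v(T_S+\log H)/\epsilon_v)$ at all times (Theorem 4). The logarithm disappears if counts are shared within a slot and each intersection knows its own reserve (Theorem 5).

Section 2 reviews related work and Section 3 gives the model. Section 4 states the lower bound. Section 5 presents and analyzes the policy. Section 6 treats time-varying demand, and Section 7 concludes.

## 2 Related Work

Max-Pressure originates with Tassiulas and Ephremides [3] and was adapted to signals by Varaiya [4], among others. Throughput under switch-over delay is studied in [5, 7] for single-hop systems and in [1, 6] for networks. See [8] for a recent survey.

Delay guarantees with switch-over mostly concern a single hop. For Biased Max-Weight with exponent $\alpha\in(0,1)$ and one queue served at a time, Hsieh, Hou and Liu [9] bound the $(1-\alpha)$-th moment of the total queue by $O(1/\epsilon)$. Wang, Maguluri and Javidi [10] analyze a single switch. Hu, Dong and Perry [11] find asymptotically optimal controls for a single polling system with large switch-over times.

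Without switch-over, back-pressure queues can grow with the distance to the destination [12]. Shah, Walton and Zhong [13] obtain good delay by emulating a product-form network, and Shah and Xie [14] use such an emulation to make delay linear in the hop count. These constructions rely on Poisson input and free schedule changes. Guang, Chen and Dai [15] bound the queues of a fixed generalized Jackson network with widely separated loads. Networks of fixed-time signals are analyzed in [16, 17]. To our knowledge, no earlier policy is known to be within a size-independent factor of the optimal delay in multi-hop systems with switch-over.

Several of our ingredients have earlier sources.

- Ji, Joo and Shroff [18] feed virtual queues with inflated running averages of local arrivals. Sinha and Modiano [19] feed them with traffic announced on entry. Both prove throughput-optimality.
- We use the reflection structure of Harrison and Reiman [20], the product-form theorem of Harrison and Williams [21], and standard convex-order comparisons [25].
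- The norm in Appendix B is an explicit version of a device of Dupuis and Ishii [22]. It plays the role that the sensitivity bounds of Sharifnassab, Tsitsiklis and Golestani [23] play for Max-Weight.
- Lemma 4 builds on the last-passage representation of tandem queues [24].

The only nonstandard result used without proof is the theorem of [21], which is stated in Appendix C.

## 3 System Model

We use the model of [1], with a single index for movements. Time is slotted. Each intersection $v\in\mathcal V$ has a set $\mathcal M_v$ of at most $m$ movements, and $\mathcal M=\bigcup_v\mathcal M_v$. A movement $i$ leads from an incoming link to an outgoing link of its intersection $v(i)$. It has a queue $Q_i$ of unlimited size.

The admissible phases of $v$ form a set $\mathcal I_v\subseteq\{0,1\}^{\mathcal M_v}$, and each movement belongs to some phase. In each slot, an intersection either shows one phase or is in switch-over. A change of phase takes $T_S\ge1$ slots with no green. Let $g_i(t)=1$ if $i$ has green in slot $t$, and $g_i(t)=0$ otherwise. The system starts empty and evolves by

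$$D_i(t)=\min\{S_i(t)g_i(t),Q_i(t)\},\qquad Q_i(t+1)=Q_i(t)-D_i(t)+J_i(t).\tag{1}$$

Here $S_i(t)$ is the potential service and $J_i(t)$ is the number of vehicles that join queue $i$.

For a movement on an entry link, $J_i(t)$ equals the external arrivals $A_i(t)$. For other movements, $A_i(t)=0$. A vehicle that enters an internal link independently chooses movement $j$ of that link with probability $r_j$, its *turn ratio*. A vehicle that enters an exit link leaves. Internal links join distinct intersections.

Let $r_{ij}$ be the probability that a vehicle discharged from $i$ joins $j$, and let $r_{i0}\in\{0,1\}$ be the probability that it leaves. Put $R=(r_{ij})$ and $B=\mathrm{Id}-R^{\top}$. Every vehicle eventually leaves, so $B^{-1}=\sum_{k\ge0}(R^\top)^k\ge0$.

The variables $A_i(t)$ and $S_i(t)$ take values in $\{0,\dots,V\}$. They are independent of each other and of the routing choices. Each $S_i(\cdot)$ is i.i.d. with mean $\mu_i$. Until Section 6, each $A_i(\cdot)$ is i.i.d. with mean $\lambda_i$. A policy chooses $g(t)$ from the history $\mathcal F_t$ before slot $t$, which may include independent randomization.

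The movement flows are $a=B^{-1}\lambda$, and $\rho_i=a_i/\mu_i$. We assume throughout that

$$0<a_{\min}\le a_i\le\mu_i\quad\text{for all } i.\tag{2}$$

A link carries flow at most $mV$, so every turn ratio is at least $a_{\min}/(mV)$.

An intersection is either *connected*, meaning that the policy controls it, or *fixed-time*, meaning that it repeats a given plan with period $\Theta_v$.

**Conventions.** We call $m$, $V$ and $a_{\min}$ the *local parameters*. The letters $c$ and $C$ denote positive constants that depend only on them and may change from line to line. For a sequence $x$, we write $x[s,t)=\sum_{s\le k<t}x(k)$. The total queue is $Q_\Sigma$, and the total at $v$ is $Q_v$. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $e_i$ is a unit vector.

## 4 Reserve Capacity and a Lower Bound

The time that $v$ needs to supply a vector $x\ge0$ of green times, ignoring switch-over, is

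$$\|x\|_v=\min\Big\{\sum_{I\in\mathcal I_v}z_I:\ z\ge0,\ \sum_Iz_II_i\ge x_i\ \text{ for all } i\in\mathcal M_v\Big\}.\tag{3}$$

**Definition 1.** The *reserve* of a connected intersection is $\epsilon_v=1-\|\rho\|_v$. If a fixed-time intersection gives movement $i$ the green fraction $\sigma_i$, its reserve is $\epsilon_v=\min_{i\in\mathcal M_v}(\sigma_i-\rho_i)$.

We assume that all reserves are positive, so the demand is in the interior of the capacity region. The *cost* of a policy is $\limsup_T\frac1T\sum_{t<T}\mathbb E Q_\Sigma(t)$. A policy is *stabilizing* if its cost is finite. By Little's law, cost is proportional to mean trip time.

A lower bound must exclude perfect green waves. For an incoming link $l$ of $v$, let $x_l=\sum_{i\in l}a_i$ be its flow, so that $r_i=a_i/x_l$. On entry links we take this as the definition of $r_i$. The largest inflow on $l$ that phase $I$ can pass without building a queue is $k_l(I)=\min_{i\in l}\mu_iI_i/r_i$.

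**Definition 2.** For $\gamma>0$, intersection $v$ is *$\gamma$-splitting* if some probability vector $q$ on its incoming links satisfies

$$\sum_lq_lx_l\ \ge\ \gamma+\max_{I\in\mathcal I_v}\sum_lq_lk_l(I).\tag{4}$$

If two movements of one link never share a phase, then $k_l\equiv0$ on that link and $v$ is $a_{\min}$-splitting. This covers the usual four-phase intersection with separate left-turn phases.

**Theorem 1.** *Let $v$ be connected and $\gamma$-splitting. Under every stabilizing policy,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb EQ_v(t)\ \ge\ c_\gamma\frac{T_S}{\epsilon_v},$$

*where $c_\gamma>0$ depends only on $\gamma$ and the local parameters.*

*Proof.* Most windows of length $c_\gamma T_S/\epsilon_v$ contain only one phase, and by (4) one phase cannot pass all arrivals. The details are in Appendix A. ∎

## 5 Scheduling for Delay Optimality

### 5.1 The Padded Least-Squares Policy

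At the end of slot $t$, a connected intersection records a *request* $f_i(t)\ge0$ for green time at each of its movements. It keeps a ledger of unmet requests and plans one cycle at a time. Let $T_L=m(T_S+1)$. The algorithm takes a padding $P\ge T_S$ and a maximum cycle length $\hat T_v$, which is infinite except in Section 6.3.

---

**Algorithm 1: Padded Least-Squares (PLS) policy at intersection $v$**

Set $t_0=0$, $\bar y_0=0$ and $\tau_0=\ell_0=T_L$. Hold the initial phase until $t_1=T_L$. At each time $t_n$, $n\ge1$:

1. Update the ledger: $y_n=\bar y_{n-1}+f[t_{n-1},t_n)+P\mathbf 1$.
2. Choose green times $z=(z_I)\ge0$, at most $m$ of them positive, that minimize
$$\Big|\Big(y_n-\sum_Iz_II\Big)^+\Big|^2+\Big(T_L+\sum_Iz_I\Big)^2.\tag{5}$$
Set $\bar y_n=(y_n-\sum_Iz_II)^+$ and $\tau_n=T_L+\sum_Iz_I$.
3. If $\tau_n>\hat T_v$, *reset*: put $z=0$, $\bar y_n=0$ and $\tau_n=T_L$.
4. Let $\ell_n=\lfloor\tau_n\rfloor$ and $t_{n+1}=t_n+\ell_n$. Switch in turn to each phase with $z_I>0$ and show it for $\lceil z_I\rceil$ slots. Hold the last phase until $t_{n+1}$.

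---

A minimizer with at most $m$ positive entries exists: replace any minimizer by a basic optimal solution of (3) for $x=\sum_Iz_II$. The switch-overs and rounding in Step 4 then take at most $T_L$ slots, so the plan fits in the cycle.

For stationary demand, the request is the running average of the intersection's own counts:

$$f_i(t)=\frac{J_i[0,t+1)}{\mu_i\,(t+1)}.\tag{6}$$

All requests in this paper are at most $f_{\max}=mV/a_{\min}$.

### 5.2 Proof of Delay Optimality

The first lemma concerns one intersection and one sample path. It shows that PLS gives *every* movement a surplus of green at a rate proportional to the reserve, which the policy does not know.

**Lemma 1.** *There are constants $c_0\le1/4$ and $C_0\ge1$, depending only on the local parameters, with the following property. Let $0<\epsilon\le1$. Suppose that the requests at $v$ before time $T$ lie in $[0,f_{\max}]$ and satisfy*

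$$f(t)\le\bar f(t)+\chi(t+1)-\chi(t)+\omega(t)\mathbf 1,\tag{7}$$

*where $\bar f(t)\ge0$, $\|\bar f(t)\|_v\le1-\epsilon$, $0\le\chi_i\le P/\epsilon$ and $0\le\omega\le f_{\max}$. Let $i\in\mathcal M_v$ and $s\le t\le T$.*

*(a) If $\hat T_v=\infty$, there is an $s'\in[0,s]$ such that*

$$f_i[s,t)-g_i[s,t)\le C_0\big(P/\epsilon+\omega[s',t)\big)-4c_0\epsilon(t-s').\tag{8}$$

*(b) If $C_0P/\epsilon\le\hat T_v<\infty$, then (8) holds with $s'=s$ and with $\hat T_v$ in place of $P/\epsilon$.*

*Proof.* See Appendix B. ∎

We now pass from one intersection to the network. For a path $x:\{0,\dots,T\}\to\mathbb R^{\mathcal M}$, define

$$\Psi_T(x)=\min\big\{\mathbf 1^\top(x(T)+BU(T)):\ U\ge0\text{ nondecreasing},\ x(t)+BU(t)\ge0\text{ for all }t\le T\big\}.\tag{9}$$

This linear program is feasible because $B^{-1}\ge0$. Feasible solutions can be added and scaled. Hence $\Psi_T$ is nonnegative, subadditive and convex.

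Let $u_i(t)=\mu_ig_i(t)-\mathbb E[D_i(t)\mid\mathcal F_t]\ge0$ be the unused service. If $u_i(t)>0$, then $Q_i(t)<V$, and so $Q_i(t+1)\le(m+1)V$. Let $\xi(t)$ be $J(t)-A(t)-D(t)$ minus its conditional mean given $\mathcal F_t$. Writing $\mu g$ for the componentwise product, we have

$$Q(t)=X(t)+Bu[0,t),\qquad X(t)=A[0,t)+\xi[0,t)-B(\mu g)[0,t).\tag{10}$$

**Lemma 2.** *Under any policy, $Q_\Sigma(T)\le\Psi_T(X)+(m+1)V|\mathcal M|$.*

*Proof.* Let $U$ be optimal in (9) for $X$, and put $\Delta_i=\max_{t\le T}(u_i[0,t)-U_i(t))^+$. If $\Delta_i>0$, let $t$ be the first time at which the maximum is attained. Then $u_i(t-1)>0$, so

$$(m+1)V\ge Q_i(t)-(X+BU)_i(t)\ge(B\Delta)_i.$$

The bound $(B\Delta)_i\le(m+1)V$ also holds when $\Delta_i=0$. Since $(\mathbf 1^\top B)_i=r_{i0}\ge0$, we get $Q_\Sigma(T)-\Psi_T(X)\le\mathbf 1^\top B\Delta\le(m+1)V|\mathcal M|$. ∎

Subadditivity lets us treat randomness and signal timing separately. We begin with randomness.

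**Lemma 3.** *Let $\theta\in(0,\infty)^{\mathcal M}$, and let $\zeta$ be either $\xi$ or $\xi+A-\lambda$. Under any policy and for every $T$,*

$$\mathbb E\,\Psi_T\big(t\mapsto\zeta[0,t)-tB\theta\big)\le C\sum_i1/\theta_i.$$

*Proof.* We dominate the noise, in convex order, by a Brownian motion whose reflected version has product form. See Appendix C. ∎

For signal timing, we decompose the network into routes. A *path* $\pi=(i_1,\dots,i_n)$ starts at an entry movement and has flow $\phi_\pi=a_{i_1}r_{i_1i_2}\cdots r_{i_{n-1}i_n}>0$. It is a *route* if $r_{i_n0}=1$. Given a sequence $d(t)\in\mathbb R^{\mathcal M}$, put

$$G_\pi(t)=\max_{0\le s_0\le\dots\le s_n=t}\ \sum_{k=1}^n\frac{d_{i_k}[s_{k-1},s_k)}{a_{i_k}}.\tag{11}$$

The paths ending at $i$ have total flow $a_i$. Since every vehicle leaves, any function $h$ on movements satisfies

$$\sum_{\text{routes }\pi}\phi_\pi\sum_{k}h(i_k)=\sum_ia_ih(i).\tag{12}$$

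**Lemma 4.** *We have $\Psi_T\big(t\mapsto Bd[0,t)\big)\le\sum_{\text{routes }\pi}\phi_\pi G_\pi(T)$.*

*Proof.* Let $Z_i(t)=\sum\phi_\pi G_\pi(t)$, summed over the paths ending at $i$. For such a path, $G_\pi(t+1)\ge G_\pi(t)+d_i(t)/a_i$. Hence $U(t)=Z(t)-d[0,t)$ is nondecreasing, and $U(0)=0$.

Choosing $s_{n-1}=t$ shows that $G_\pi(t)$ is at least the value for $\pi$ with its last movement removed, where the empty path has value zero. Thus $Z\ge R^\top Z$, so $U$ is feasible in (9). Its objective value is $\sum_ir_{i0}Z_i(T)$, which is the claimed sum. ∎

Define

$$L_v=\begin{cases}T_S/\epsilon_v&\text{if $v$ is connected},\\ \Theta_v+1/\epsilon_v&\text{if $v$ is fixed-time},\end{cases}\qquad\theta_i=c_0\mu_i\epsilon_{v(i)},\qquad\theta_{\min}=\min_i\theta_i.$$

The requests (6) depend on upstream decisions. The next lemma shows that this feedback dies out.

**Lemma 5.** *Let the connected intersections run PLS with requests (6), $P=T_S$ and $\hat T_v=\infty$. Put $d_i(t)=a_i+\theta_i-\mu_ig_i(t)$. With probability $1-o(1/T)$, for all $i$ and all $s\le t\le T$,*

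$$d_i[s,t)\le CL_{v(i)}-\theta_i(t-s)+T^{3/4}\,\mathbb 1\{t<T/2\}.\tag{13}$$

*Proof.* See Appendix D. ∎

We can now prove the upper bound.

**Theorem 2.** *Assume stationary demand, (2) and positive reserves. If every connected intersection runs PLS with requests (6), $P=T_S$ and $\hat T_v=\infty$, then*

$$\limsup_{T\to\infty}\mathbb EQ_\Sigma(T)\le C\sum_{v\text{ connected}}\frac{T_S}{\epsilon_v}+C\sum_{v\text{ fixed-time}}\Big(\Theta_v+\frac1{\epsilon_v}\Big).$$

*Proof.* Take $d$ as in Lemma 5. Since $\lambda=Ba$,

$$X(t)=\big((\xi+A-\lambda)[0,t)-tB\theta\big)+Bd[0,t).$$

By Lemma 3, the first summand has expected $\Psi_T$-value at most $C\sum_v1/\epsilon_v$.

For the second, suppose that (13) holds and consider a route of length $n$. If some $s_k$ in (11) is below $T/2$, then the intervals have total length at least $T/2$. Therefore

$$G_\pi(T)\le C\sum_kL_{v(i_k)}+\Big(\frac{nT^{3/4}}{a_{\min}}-\frac{\theta_{\min}T}{2V}\Big)^+.$$

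In a fixed network, route lengths have a geometric tail. The last term, summed with weights $\phi_\pi$, thus tends to zero. By Lemma 4 and (12), the second summand has $\Psi_T$-value at most $C\sum_vL_v+o(1)$.

The event that (13) fails contributes $o(1)$ to $\mathbb EQ_\Sigma(T)$, because $Q_\Sigma(T)\le V|\mathcal M|T$. Lemma 2, subadditivity and $L_v\ge1/\epsilon_v\ge1$ complete the proof. ∎

Theorems 1 and 2 together determine the optimal cost.

**Theorem 3.** *Assume stationary demand, (2) and positive reserves. If all intersections are connected and $\gamma$-splitting, then*

$$c_\gamma\sum_v\frac{T_S}{\epsilon_v}\ \le\ \inf_{\text{policies}}\mathrm{cost}\ \le\ \mathrm{cost}(\mathrm{PLS})\ \le\ C\sum_v\frac{T_S}{\epsilon_v}.$$

**Remark 1.** In such networks, central control, offset optimization and knowledge of the demand together gain at most a constant factor over PLS.

**Remark 2.** Each intersection is charged for its own reserve. One bottleneck with reserve $\epsilon$ among $N$ intersections with constant reserve costs $O(T_S(N+1/\epsilon))$, rather than $O(T_SN/\epsilon)$.

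**Remark 3.** Theorem 2 is a long-run statement, and its transient may depend on the network. The bounds of the next section hold at every time.

## 6 Extensions to Time-Varying Demand

### 6.1 Requests From Entry Counts

A running average cannot follow changing demand. In this section all intersections are connected, and the means $\lambda_j(t)=\mathbb EA_j(t)$ are arbitrary and unknown. The arrivals remain independent and bounded by $V$.

Assumption (2) now refers to the flows $a=B^{-1}\lambda^0$ of some *reference* demand $\lambda^0$. It restricts only the network, and the actual rates need not be related to $\lambda^0$. Lemmas 1, 2 and 4 are unchanged, as is Lemma 3 for $\zeta=\xi$.

The requests are $f_i(t)=F_i(t)/\mu_i$, where $F$ is one of two forecasts:

$$F(t)=A(t)+R^\top F(t-1),\quad F(-1)=0,\tag{14}$$

$$F(t)=B^{-1}A(t).\tag{15}$$

Under (14), each intersection sends one number per slot along each outgoing link. Under (15), entry counts are shared within the slot. We say that the demand *respects the reserves* $\epsilon_v\in(0,1]$ if, for the forecast in use,

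$$\|\mathbb Ef(t)\|_v\le1-\epsilon_v\quad\text{for all $v$ and $t$}.\tag{16}$$

Under (14), $\mathbb EF(t)$ is the vector of arrival rates that the movements would see if every hop took one slot. A stationary demand satisfies (16) with the reserves of Definition 1, under either forecast.

We split the arrival noise into a bounded part and a rare overflow. A *mixture* is a linear combination with deterministic nonnegative weights of sum at most one. All sequences are zero at negative times.

**Lemma 6.** *Let $b\ge V$ and $\nu(b)=12V^2/b$. For each entry movement $j$, there are sequences $\chi^b_j(t)\in[0,b]$ and $\omega^b_j(t)\in[0,V]$ with*

$$A_j(t)-\lambda_j(t)\le\chi^b_j(t+1)-\chi^b_j(t)+\omega^b_j(t),$$

*and with the following property. Let $\tilde\omega_1,\dots,\tilde\omega_n$ be mixtures of the $\omega^b_j$, all delayed by one common lag. Let $\alpha_1,\dots,\alpha_n\in(0,\nu(b)]$. Then*

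$$\mathbb E\max\sum_{k=1}^n\Big(\tilde\omega_k[s_k,t_k)-\nu(b)(t_k-s_k)-\alpha_k(s_{k+1}-t_k)\Big)\le Cb\sum_{k=1}^n\Big(1+\log\frac{\nu(b)}{\alpha_k}\Big),$$

*where the maximum is over $0\le s_1\le t_1\le\dots\le s_n\le t_n\le s_{n+1}=T$.*

*Proof.* See Appendix E. ∎

The following reduction serves both theorems below. Define the local constants

$$C_1=C_0mV/a_{\min}^2,\qquad K_0=12V^2C_1/c_0,\qquad K=2K_0/a_{\min}.$$

We use the padding $P=KT_S$. For the analysis only, let $b_v$ be the least power of two that is at least $K_0/\epsilon_v$.

Both forecasts give $f_i(t)=\sum_{j,k}\kappa_{ijk}A_j(t-k)$ with $\kappa_{ijk}\ge0$, where $j$ ranges over entry movements. Under (15), only the lag $k=0$ occurs. Since $\lambda^0_j=a_j\ge a_{\min}$ at entries,

$$\sum_{j,k}\kappa_{ijk}=\frac1{\mu_i}\sum_j(B^{-1})_{ij}\le\frac{a_i}{\mu_ia_{\min}}\le\frac1{a_{\min}}.$$

Apply these weights to the first inequality of Lemma 6, with $b=b_v$. This gives (7) at $v$ with

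$$\bar f=\mathbb Ef,\qquad \chi_i\le b_v/a_{\min}\le P/\epsilon_v,\qquad \omega=(m/a_{\min})\tilde\omega_v.$$

Here $\tilde\omega_v$ is a mixture of delayed copies of the $\omega_j^{b_v}$.

Put $d_i(t)=F_i(t)+\theta_i-\mu_ig_i(t)$. By Lemma 1(a), the bounds $1\le\mu_i/a_i\le V/a_{\min}$, and the choice of $K_0$,

$$\frac{d_i[s,t)}{a_i}\le C\frac{T_S}{\epsilon_v}+C_1\big(\tilde\omega_v[s',t)-3\nu(b_v)(t-s')\big)\tag{17}$$

for $i\in\mathcal M_v$ and some $s'\le s$. Under Lemma 1(b), the same holds with $s'=s$ and with $\hat T_v$ in place of $T_S/\epsilon_v$.

Finally,

$$X(t)=\big(\xi[0,t)-tB\theta\big)+(A-BF)[0,t)+Bd[0,t).$$

The middle term is zero under (15), and it is $R^\top F(t-1)\ge0$ under (14). Taking $U=0$ shows that its $\Psi_T$-value is at most $C|\mathcal M|$. Lemmas 2, 3 and 4 therefore give

$$\mathbb EQ_\Sigma(T)\le C\sum_v\frac1{\epsilon_v}+\sum_{\text{routes }\pi}\phi_\pi\,\mathbb EG_\pi(T).\tag{18}$$

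Along a route, we write $b_k$ and $\tilde\omega_k$ for the quantities at $v(i_k)$, and we put $\nu_k=\nu(b_k)$.

### 6.2 Unknown Reserves

Let $n(\pi)$ be the length of route $\pi$, and let $n_i(\pi)$ be its number of visits to $i$. Define

$$H=\max_i\frac1{a_i}\sum_{\text{routes }\pi}\phi_\pi n_i(\pi)n(\pi).$$

This is the largest mean length of the trips through a movement, under the reference demand.

**Theorem 4.** *Assume (2) and (16). Under PLS with forecast (14), $P=KT_S$ and $\hat T_v=\infty$,*

$$\sup_T\ \mathbb EQ_\Sigma(T)\le C\sum_v\frac{T_S+\log H}{\epsilon_v}.$$

*Proof.* Fix a route of length $n$. Let $b^*=\max_kb_k$ and $\alpha=\nu(b^*)/n$. For any times in (11),

$$\sum_k\nu_k(s_k-s_{k-1})\ge\nu(b^*)(T-s_0)\ge\alpha\sum_k(T-s_k).$$

Hence (17) gives

$$G_\pi(T)\le CT_S\sum_kb_k+C_1\sum_k\max_{s'\le t\le T}\Big(\tilde\omega_k[s',t)-\nu_k(t-s')-\alpha(T-t)\Big).$$

The $k$-th maximum is a convex function of $\tilde\omega_k$ that vanishes at zero. It therefore suffices to bound its expectation for a single delayed copy of one $\omega_j^{b_k}$. Lemma 6, with one interval, gives the bound $Cb_k(1+\log(nb^*/b_k))$.

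Since $\log(nb^*/b_k)\le2\log n+b^*/(nb_k)$, we obtain

$$\mathbb EG_\pi(T)\le C\sum_kb_k(T_S+\log n).$$

Insert this into (18) and group the terms by movement. By Jensen's inequality, $\sum_\pi\phi_\pi n_i(\pi)\log n(\pi)\le a_i\log H$, and the theorem follows. ∎

### 6.3 Limitations on Cycle Length

A maximum cycle length removes the logarithm when entry counts are shared within a slot.

**Theorem 5.** *Assume (2) and (16). Under PLS with forecast (15), $P=KT_S$ and finite limits $\hat T_v\ge C_0KT_S/\epsilon_v$,*

$$\sup_T\ \mathbb EQ_\Sigma(T)\le C\sum_v\hat T_v.$$

*In particular, the choice $\hat T_v=C_0KT_S/\epsilon_v$ gives the bound $C\sum_vT_S/\epsilon_v$.*

*Proof.* By (12), (17) and (18), it suffices to show for each route that

$$\mathbb E\max_{0\le s_0\le\dots\le s_n=T}\sum_k\Big(\tilde\omega_k[s_{k-1},s_k)-3\nu_k(s_k-s_{k-1})\Big)\le C\sum_kb_k.\tag{19}$$

For each value $b$ among the $b_k$, define

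$$Y_b=\max_{0\le s_0\le\dots\le s_n=T}\Big(\sum_{k:\,b_k=b}\tilde\omega_k[s_{k-1},s_k)-\sum_k\nu_k\min\Big\{\frac b{b_k},\frac{b_k}b\Big\}(s_k-s_{k-1})\Big).$$

The values $b$ are powers of two, so $\sum_b\min\{b/b_k,b_k/b\}\le3$. Hence the maximum in (19) is at most $\sum_bY_b$.

In $Y_b$, interval $k$ is charged at rate $\nu(b)$ if $b_k\le b$, and at rate $\nu(b)(b/b_k)^2$ otherwise. Apply Lemma 6 to the intervals with $b_k=b$. This is allowed because all lags are zero under (15). As the price $\alpha$ of the gap after each such interval, take the least rate charged in that gap, or $\nu(b)$ if the gap is empty. We get

$$\mathbb EY_b\le C\sum_{k:\,b_k=b}b+C\sum_{k:\,b_k>b}b\log\frac{b_k}b.$$

Summing over $b$ proves (19), since $\sum_{j\ge1}j2^{-j}<\infty$. ∎

**Remark 4.** Stationary demand is a special case. By Theorem 1, the bound $C\sum_vT_S/\epsilon_v$ thus cannot be improved in general by more than a constant. The condition on $\hat T_v$ also has the right order: as noted in [1, Section 6.3], forcing a switch every $\hat T_v$ slots costs a fraction $T_S/\hat T_v$ of the capacity.

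## 7 Conclusion

For networks of splitting intersections with flows bounded away from zero, the optimal mean total queue under stationary demand is $\Theta(\sum_vT_S/\epsilon_v)$, uniformly in network size. A policy that reads only local counts attains this order. With shared entry counts, known turn ratios and known reserves, the same order is attainable under arbitrary rate changes that respect the reserves.

The constants are large and have not been optimized, and we have not run simulations. We do not know whether the term $\log H$ in Theorem 4 is necessary. Finite link storage and the best tuning of B-MP itself are not addressed.

## References

[1] P.-C. Hsieh, X. Liu, J. Jiao, I-H. Hou, Y. Zhang, P. R. Kumar. Throughput-optimal scheduling for multi-hop networked transportation systems with switch-over delay. arXiv:1701.03991.

[2] F. V. Webster. *Traffic Signal Settings*. Road Research Technical Paper 39, 1958.

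[3] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control* 37, 1992.

[4] P. Varaiya. Max pressure control of a network of signalized intersections. *Transportation Research C* 36, 2013.

[5] M. Armony, N. Bambos. Queueing dynamics and maximal throughput scheduling in switched processing systems. *Queueing Systems* 44, 2003.

[6] J. G. Dai, O. B. Jennings. Stabilizing queueing networks with setups. *Mathematics of Operations Research* 29, 2004.

[7] G. Celik, S. Borst, P. Whiting, E. Modiano. Dynamic scheduling with reconfiguration delays. *Queueing Systems* 83, 2016.

[8] A. Al Asif, C. Tan, V. V. Gayah, H. Liu. A review of max-pressure traffic signal control algorithms: state of the art and research opportunities. arXiv:2611.04029.

[9] P.-C. Hsieh, I-H. Hou, X. Liu. Delay-optimal scheduling for queueing systems with switching overhead. arXiv:1701.03831.

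[10] C.-H. Wang, S. T. Maguluri, T. Javidi. Heavy traffic queue length behavior in switches with reconfiguration delay. arXiv:1701.05598.

[11] Y. Hu, J. Dong, O. Perry. Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times. arXiv:2005.08840.

[12] A. L. Stolyar. Large number of queues in tandem: scaling properties under back-pressure algorithm. *Queueing Systems* 67, 2011.

[13] D. Shah, N. S. Walton, Y. Zhong. Optimal queue-size scaling in switched networks. arXiv:1110.4697.

[14] D. Shah, Q. Xie. Centralized congestion control and scheduling in a datacenter. arXiv:1710.02548.

[15] J. Guang, X. Chen, J. G. Dai. Uniform moment bounds for generalized Jackson networks in multi-scale heavy traffic. arXiv:2401.14647.

[16] A. Muralidharan, R. Pedarsani, P. Varaiya. Analysis of fixed-time control. arXiv:1408.4229.

[17] M. Boon, J. van Leeuwaarden. Networks of fixed-cycle intersections. arXiv:1611.02947.

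[18] B. Ji, C. Joo, N. B. Shroff. Throughput-optimal scheduling in multi-hop wireless networks without per-flow information. arXiv:1101.4211.

[19] A. Sinha, E. Modiano. Optimal control for generalized network-flow problems. arXiv:1611.08641.

[20] J. M. Harrison, M. I. Reiman. Reflected Brownian motion on an orthant. *Annals of Probability* 9, 1981.

[21] J. M. Harrison, R. J. Williams. Brownian models of open queueing networks with homogeneous customer populations. *Stochastics* 22, 1987.

[22] P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports* 35, 1991.

[23] A. Sharifnassab, J. N. Tsitsiklis, S. J. Golestani. Fluctuation bounds for the Max-Weight policy with applications to state space collapse. *Stochastic Systems* 10, 2020.

[24] P. W. Glynn, W. Whitt. Departures from many queues in series. *Annals of Applied Probability* 1, 1991.

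[25] A. Müller, D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

## Appendix A: Proof of Theorem 1

The sequence $\mathbb EQ_\Sigma(t)$ has bounded increments and bounded averages, so $\mathbb EQ_\Sigma(T)=o(T)$. Since $\mathbb EQ(T)=\lambda T-B\,\mathbb ED[0,T)$, both $\mathbb ED[0,T)$ and $\mathbb EJ[0,T)$ equal $aT+o(T)$.

It follows that $\mathbb Eg_i[0,T)\ge\rho_iT-o(T)$. By (3), the expected number of slots in which $v$ shows a phase is at least $(1-\epsilon_v)T-o(T)$. The expected number of switch-overs begun before $T$ is thus at most $\epsilon_vT/T_S+o(T)$.

Fix an integer $\ell\ge1$ and a window $W=[s,s+\ell)$. Write $J_i(W)$ and $S_i(W)$ for sums over $W$, and let $J_l=\sum_{i\in l}J_i$. For $i\in l$, put

$$N_i(W)=|J_i(W)-r_iJ_l(W)|+|S_i(W)-\mu_i\ell|.$$

Both differences are sums of bounded martingale differences, so $\mathbb EN_i(W)\le C\sqrt\ell$.

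Suppose that no switch-over begins in $W$. Then at most one phase $I$ is shown in $W$, and $J_i(W)\le I_iS_i(W)+Q_i(s+\ell)$. Hence

$$r_iJ_l(W)\le\mu_iI_i\ell+Q_i(s+\ell)+N_i(W).$$

On each link, choose the movement that attains $k_l(I)$. Using $r_i\ge c$, we get

$$\sum_lq_lJ_l(W)\le\ell\max_I\sum_lq_lk_l(I)+CQ_v(s+\ell)+C\sum_{i\in\mathcal M_v}N_i(W).$$

In any other window the left side is at most $C\ell$, and each switch-over begins in at most $\ell$ windows.

Take expectations, average over $s<T$, and let $T\to\infty$. Let $\bar Q$ be the lower limit in the theorem. By (4),

$$\gamma\ell\le C\bar Q+C\sqrt\ell+C\ell^2\epsilon_v/T_S.$$

Take $\ell=\lfloor\gamma T_S/(4C\epsilon_v)\rfloor$. If $\ell\ge(4C/\gamma)^2$, then $\bar Q\ge\gamma\ell/(2C)$, as required. Otherwise $T_S/\epsilon_v$ is bounded in terms of $\gamma$ and the local parameters. In that case it suffices that $\bar Q\ge a_{\min}$, which follows from $Q_i(t+1)\ge J_i(t)$. ∎

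## Appendix B: Proof of Lemma 1

We use a norm that is flat in direction $h$ wherever its argument is nearly orthogonal to $h$. This makes the drift argument insensitive to the perturbation $\chi$.

**Lemma 7.** *For every finite set $\mathcal G$ of nonzero vectors in $\mathbb R^d$, there are $\eta>0$ and a norm $\Phi$ with $|x|\le\Phi(x)\le2|x|$ and the following property. At each $x\ne0$, $\Phi$ has a subgradient $p$ with $1\le|p|\le2$ such that, for all $h\in\mathcal G$,*

$$|x\cdot h|\le\eta|x||h|\ \Rightarrow\ p\cdot h=0,\qquad x\cdot h\ge-\eta|x||h|\ \Rightarrow\ p\cdot h\ge0.$$

*Proof.* Normalize $\mathcal G$ to unit vectors. Let $E$ range over the spans of subsets of $\mathcal G$, including $\{0\}$. Let $\vartheta\in(0,1]$ be the least positive value of $\operatorname{dist}(h,E)$. Put $\delta_0=0$ and $\delta_k=(\vartheta/4)^{d+1-k}$ for $1\le k\le d$. Define

$$\Phi(x)=\max_E\frac{\operatorname{dist}(x,E)}{\sqrt{1-\delta_{\dim E}^2}}.$$

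This is a norm between $|x|$ and $2|x|$.

Let $|x|=1$, and let $E$ attain the maximum, with $\dim E=k$. Let $x^\perp$ be the component of $x$ orthogonal to $E$. Since $\Phi(x)\ge1$, we have $|x^\perp|^2\ge1-\delta_k^2$ and $|x-x^\perp|\le\delta_k$. The vector $p=x^\perp/(|x^\perp|\sqrt{1-\delta_k^2})$ is a subgradient, and $p\cdot h=0$ for $h\in E$.

For $h\notin E$,

$$\operatorname{dist}(x,E+\mathbb Rh)^2=|x^\perp|^2-\frac{(x^\perp\cdot h)^2}{\operatorname{dist}(h,E)^2}.$$

Maximality of $E$ then gives $(x^\perp\cdot h)^2\ge\vartheta^2(\delta_{k+1}^2-\delta_k^2)$, so $|x^\perp\cdot h|\ge\frac34\vartheta\delta_{k+1}$. Also $|x\cdot h-x^\perp\cdot h|\le\delta_k\le\frac14\vartheta\delta_{k+1}$. Thus $x\cdot h$ and $p\cdot h$ have the same sign, and $|x\cdot h|\ge\vartheta\delta_1/2$. Take $\eta=\vartheta\delta_1/4$. ∎

**Step 1: one cycle.** Let $\mathcal G$ consist of the vectors $(-I,1)$ for $I\in\mathcal I_v$ and $(e_i,0)$ for $i\in\mathcal M_v$. For a given $m$ there are finitely many such sets, so $\eta\ge c$. Put

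$$w_n=(\bar y_n,\tau_n),\quad x_n=w_n-(\chi(t_n),0),\quad \Phi_n=\Phi(x_n),\quad \omega_n=\omega[t_n,t_{n+1}).$$

A prime on these quantities denotes the value before a possible reset.

The optimality conditions for (5) give two facts:

- $w_n'\cdot h\ge0$ for all $h\in\mathcal G$;
- $w_n'-(y_n,T_L)$ is a linear combination of those $h\in\mathcal G$ with $w'_n\cdot h=0$.

The first fact implies $\bar y_{n,i}\le\tau_n$. Hence

$$\ell_n\le\tau_n\le\Phi_n\le C(\ell_n+P/\epsilon).\tag{20}$$

Suppose that $|x'_{n+1}|\ge mP/(\eta\epsilon)$, so that $|x'_{n+1}-w'_{n+1}|\le\eta|x'_{n+1}|$. Let $p=(p_y,p_\tau)$ be the subgradient at $x'_{n+1}$ from Lemma 7. Then $p\cdot h\ge0$ on $\mathcal G$, with equality whenever $w'_{n+1}\cdot h=0$.

In particular, $p_y\ge0$ and $p_y\cdot I\le p_\tau$ for every phase $I$. It follows that $p_\tau\ge1/(m+1)$ and $p_y\cdot\bar f(t)\le(1-\epsilon)p_\tau$. By convexity, the second fact, (7), and $T_L\le2mP$,

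$$\begin{aligned}\Phi'_{n+1}-\Phi_n&\le p\cdot(x'_{n+1}-x_n)\\&=p_y\cdot\big(f[t_n,t_{n+1})-\chi(t_{n+1})+\chi(t_n)+P\mathbf 1\big)+p_\tau(T_L-\tau_n)\\&\le-\frac{\epsilon\ell_n}{m+1}+6mP+2m\omega_n.\end{aligned}$$

Let $c_1=1/(2m+2)$. If $c_1\epsilon\ell_n\ge6mP$, the right side is at most $-c_1\epsilon\ell_n+2m\omega_n$. Otherwise $\Phi_n\le CP/\epsilon$, by (20). In the remaining case $|x'_{n+1}|<mP/(\eta\epsilon)$, we have $\Phi'_{n+1}\le CP/\epsilon$. So in every case

$$\Phi'_{n+1}\le\max\{\Phi_n-c_1\epsilon\ell_n,\Phi^*\}+2m\omega_n,$$

where $\Phi^*=C_2P/\epsilon$ for a sufficiently large local constant $C_2$.

**Step 2: many cycles.** Put $E_n=(\Phi_n-\Phi^*)^+$. By (20), we can take $C_2$ so large that $E_n=0$ at $n=0$ and after every reset. We take $C_0\ge2C_2$, so that $\hat T_v\ge2\Phi^*$.

Let $o_n=\max_iy_{n,i}$ if cycle $n$ is reset, and $o_n=0$ otherwise. At a reset, $\tau'_n>2\Phi^*$, so $o_n\le2\tau_n'\le4(\Phi'_n-\Phi^*)$. Step 1 now gives

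$$E_{n+1}+o_{n+1}/4\le E_n-\min\{E_n,c_1\epsilon\ell_n\}+2m\omega_n.\tag{21}$$

Since $\ell_n\le E_n+\Phi^*$, we also have $c_1\epsilon\ell_n\le\min\{E_n,c_1\epsilon\ell_n\}+CP$. For $j\le k$, put $Y=E_j+\omega[t_j,t_k)$. Summing (21) over $j\le n<k$ yields

$$E_k+\sum_{n=j+1}^ko_n\le CY,\qquad P(k-j)\ge c\epsilon(t_k-t_j)-CY.\tag{22}$$

**Step 3: green time.** Cycle $n\ge1$ gives movement $i$ at least $y_{n,i}-\bar y_{n,i}-o_n$ green slots. Summing the ledger updates,

$$g_i[t_{j+1},t_{k+1})\ge f_i[t_j,t_k)+P(k-j)-\bar y_{k,i}-\sum_{n=j+1}^ko_n.$$

Let $j$ and $k$ be the cycles that contain $s$ and $t$. Then

$$g_i[s,t)\ge g_i[t_{j+1},t_{k+1})-\ell_k,\qquad f_i[s,t)\le f_i[t_j,t_k)+f_{\max}\ell_k.$$

Each of $\bar y_{k,i}$, $\ell_k$ and $t-t_k$ is at most $E_k+\Phi^*$. With (22), this gives

$$f_i[s,t)-g_i[s,t)\le C\big(P/\epsilon+E_j+\omega[t_j,t)\big)-c\epsilon(t-t_j).\tag{23}$$

**Step 4: the two cases.** In case (b), $\ell_j\le\hat T_v$. Hence $E_j\le C\hat T_v$ by (20), and $\omega[t_j,s)\le f_{\max}\hat T_v$. So (23) proves (b).

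In case (a), let $n\le j$ be the last index with $E_n\le c_1\epsilon\ell_n$. It exists because $E_0=0$. Then $\ell_n\le\ell_n/2+\Phi^*$, so $E_n\le c_1\epsilon\ell_n\le CP$. Summing (21) from $n$ to $j-1$ gives

$$E_j\le CP+2m\,\omega[t_n,t_j)-c_1\epsilon(t_j-t_n).$$

Substituting this into (23) proves (a) with $s'=t_n$. ∎

## Appendix C: Proof of Lemma 3

We use the following result.

**Theorem (Harrison and Williams [21]).** *Let $R$ be substochastic, with zero diagonal and spectral radius less than one. Let $B=\mathrm{Id}-R^\top$ and $\theta>0$. Let $W$ be a Brownian motion started at zero, with drift $-B\theta$ and a positive definite covariance $\Gamma$ such that*

$$2\Gamma_{ij}=-(r_{ij}\Gamma_{ii}+r_{ji}\Gamma_{jj})\quad\text{for } i\ne j.$$

*Let $Y(t)=Y(0)+W(t)+BU(t)$ be the associated reflected Brownian motion in the nonnegative orthant, where $U$ is nondecreasing and $U(0)=0$. Then $Y$ has a stationary law whose coordinates are independent exponentials with means $\Gamma_{ii}/(2\theta_i)$.*

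Form a list of weighted vectors:

- $e_j-e_i$ with weight $a_ir_{ij}$, whenever $r_{ij}>0$;
- $-e_i$ with weight $a_i$, whenever $r_{i0}=1$;
- $e_i$ with weight $a_i$, for each entry movement $i$.

By (2), all weights are at least $c$. Let $\Gamma^0$ be the weighted sum of $hh^\top$ over the list. Flow balance gives $\Gamma^0_{ii}=2a_i$ and $\Gamma^0_{ij}=-(a_ir_{ij}+a_jr_{ji})$. The vectors span $\mathbb R^{\mathcal M}$, because every movement has a path to an exit. So every positive multiple of $\Gamma^0$ satisfies the hypothesis of the theorem.

Given $\mathcal F_t$, the vector $\zeta(t)$ is a sum of independent centered vectors. There is one for the departures of each movement and, if $\zeta$ includes $A-\lambda$, one for each entry. Each has the form $\sum_{h\in E}x_hh$ with $\mathbb Ex_h=0$ and $|x_h|\le V$. The groups $E$ are disjoint parts of the list, each of size at most $m$.

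Let $N_h$ be independent standard normal variables. A centered variable in $[-V,V]$ is dominated in convex order by $V$ times a random sign. That in turn is dominated by $2VN_h$, since $\mathbb E|N_h|\ge1/2$. For convex $\varphi$, therefore,

$$\mathbb E\varphi\Big(\sum_{h\in E}x_hh\Big)\le\frac1{|E|}\sum_{h\in E}\mathbb E\varphi(|E|x_hh)\le\frac1{|E|}\sum_{h\in E}\mathbb E\varphi(2mVN_hh)\le\mathbb E\varphi\Big(2mV\sum_{h\in E}N_hh\Big).$$

Convex order is preserved by independent sums. Hence, given $\mathcal F_t$, the vector $\zeta(t)$ is dominated by a centered Gaussian vector with covariance $\Gamma=C\Gamma^0$.

Since $\Psi_T$ is convex, we may replace $\zeta(T-1),\zeta(T-2),\dots,\zeta(0)$, in this order, by independent copies of that Gaussian vector without decreasing the expectation. The quantity in the lemma is thus at most $\mathbb E\Psi_T(W)$, with $W$ sampled at integer times.

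Start $Y$ in its stationary law. Then $U(t)+B^{-1}Y(0)$ is feasible in (9) for $W$. Therefore

$$\mathbb E\Psi_T(W)\le\sum_i\mathbb EY_i(T)=C\sum_i\frac{a_i}{\theta_i}\le C\sum_i\frac1{\theta_i}.\qquad∎$$

## Appendix D: Proof of Lemma 5

At a fixed-time intersection, $g_i[s,t)\ge(\rho_i+\epsilon_v)(t-s)-\Theta_v$, which implies (13).

For connected intersections, fix the network and let $T\to\infty$. The symbol $\tilde O$ denotes a deterministic quantity of size $O(T^{2/3}\log^kT)$. Both $k$ and the implied constant may depend on the whole system.

The processes

$$J[0,t)-\lambda t-R^\top D[0,t)\qquad\text{and}\qquad D[0,t)-(\mu g)[0,t)+u[0,t)$$

are martingales with bounded increments. By the Azuma–Hoeffding inequality, with probability $1-o(1/T)$ all their coordinates stay within $\pm T^{2/3}$ up to time $T$. We work on this event, and all times below are at most $T$.

**Upper bound on the requests.** Since $D[0,t)\le J[0,t)$, we have $BJ[0,t)\le\lambda t+\tilde O$. Hence $J[0,t)\le at+\tilde O$. So (7) holds with $\bar f=\rho$, $\chi=0$ and $\omega(t)=\min\{f_{\max},\tilde O/(t+1)\}$. Since $\omega[0,T)=\tilde O$, Lemma 1(a) gives

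$$\mu_ig_i[s,t)\ge\mu_if_i[s,t)+\theta_{\min}(t-s)-\tilde O.\tag{24}$$

**Lower bound on the requests.** Suppose that $J[0,t)\ge\beta at-\tilde O$ for all $t$, where $0\le\beta\le1$. This holds for $\beta=0$. Put $\beta'=\min\{1,\beta+\theta_{\min}/V\}$. By (6) and (24),

$$\mu_ig_i[s,t)\ge\beta'a_i(t-s)-\tilde O.$$

The same inequality holds at fixed-time intersections.

Let $\Delta_i=\max_t(\beta'a_it-D_i[0,t))$. Given $t$, let $s$ be the least time such that $u_i=0$ on $[s,t)$. Either $s=0$ or $u_i(s-1)>0$, so $Q_i(s)\le(m+1)V$. Consequently,

$$\begin{aligned}D_i[0,t)&\ge J_i[0,s)+\mu_ig_i[s,t)-\tilde O\\&\ge\lambda_is+\sum_jr_{ji}(\beta'a_js-\Delta_j)+\beta'a_i(t-s)-\tilde O\\&\ge\beta'a_it-(R^\top\Delta)_i-\tilde O.\end{aligned}$$

Thus $B\Delta\le\tilde O$, and hence $\Delta\le\tilde O$. Since $J[0,t)\ge D[0,t)$, the supposition holds with $\beta'$ in place of $\beta$. After $\lceil V/\theta_{\min}\rceil$ repetitions, it holds with $\beta=1$.

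**Conclusion.** We now have $|f_i(t)-\rho_i|\le\omega(t)$, where again $\omega(t)=\min\{f_{\max},\tilde O/(t+1)\}$. A second application of Lemma 1(a) gives, for some $s'\le s$,

$$d_i[s,t)\le\mu_i\Big(C_0T_S/\epsilon_v+(C_0+1)\,\omega[s',t)-3c_0\epsilon_v(t-s')\Big).$$

For $t<T/2$ and large $T$, this implies (13), because $\omega[0,T)=\tilde O$.

For $t\ge T/2$ and large $T$, we claim that $(C_0+1)\omega[s',t)\le c_0\epsilon_v(t-s')$. If $s'\ge T/4$, this holds because $\omega$ tends to zero uniformly on $[T/4,T]$. If $s'<T/4$, it holds because $t-s'\ge T/4$. So (13) holds in this case too. ∎

## Appendix E: Proof of Lemma 6

We omit the superscript $b$. Start from $\chi_j(0)=0$. With $x=\chi_j(t)+A_j(t)-\lambda_j(t)$, define

$$\chi_j(t+1)=\min\{x^+,b\},\qquad\omega_j(t)=(x-b)^+.$$

These sequences have the required ranges and satisfy the first inequality of the lemma. They are independent across entries.

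Let $\varphi(x)=1+(x/b)^2$. We claim that

$$\varphi(\chi_j(t+1))\,e^{\omega_j(t)/2b}\le\varphi(x).$$

This is clear for $x\le b$. Otherwise $x=b(1+y)$ with $0<y\le1$, and the claim reads $2e^{y/2}\le2+2y+y^2$, which is true.

Given the past, the mean of $\varphi(x)$ is at most $\varphi(\chi_j(t))(1+V^2/b^2)$. Also $1\le\varphi\le2$ on $[0,b]$. Hence every block $W$ of $\ell=\lfloor b^2/V^2\rfloor$ consecutive slots satisfies

$$\mathbb E\big[e^{\omega_j(W)/2b}\ \big|\ \text{the past before }W\big]\le2e\le e^2.\tag{25}$$

The same bound holds after a common delay.

Partition time into blocks of length $\ell$. The *type* of a choice of times consists of the numbers

$$m_k=\lfloor t_k/\ell\rfloor-\lfloor s_k/\ell\rfloor,\qquad m_k'=\lfloor s_{k+1}/\ell\rfloor-\lfloor t_k/\ell\rfloor.$$

Since $s_{n+1}=T$, the type determines $m_k+1$ consecutive blocks that cover $[s_k,t_k)$. We say that these blocks are assigned to $k$.

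Fix a type. For a block $W$ and an entry $j$, let $q_{jW}\in[0,1]$ be the largest weight of $j$ in the mixtures $\tilde\omega_k$ to which $W$ is assigned, or zero if there are none. The intervals $[s_k,t_k)$ are disjoint, so

$$\sum_k\tilde\omega_k[s_k,t_k)\le Y:=\sum_{j,W}q_{jW}\,\omega_j(W),\qquad\sum_{j,W}q_{jW}\le\sum_k(m_k+1).$$

By (25), conditional Jensen's inequality for the powers $q_{jW}\le1$, and independence across entries,

$$\mathbb Ee^{Y/2b}\le e^{2\sum_k(m_k+1)}.$$

We also have $t_k-s_k\ge(m_k-1)\ell$, $\ s_{k+1}-t_k\ge(m'_k-1)^+\ell$, and $\nu(b)\ell/2b\ge3$. Let $M$ be the maximum in the lemma. Summing over all types gives

$$\mathbb Ee^{M/2b}\le\prod_{k=1}^n\Big(\sum_{m_k\ge0}e^{5-m_k}\Big)\Big(\sum_{m_k'\ge0}e^{-3(m_k'-1)^+\alpha_k/\nu(b)}\Big)\le\prod_{k=1}^nC\,\frac{\nu(b)}{\alpha_k}.$$

By Jensen's inequality, $\mathbb EM\le2b\log\mathbb Ee^{M/2b}$, which is the claimed bound. ∎
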